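# Beeping Shortest-Path Trees without Randomness: Nearly Tight $D+\sqrt n$ Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dufoulon, Emek, and Gelles (ITCS 2023) gave a randomized beeping algorithm that connects a source to a set of destinations by a shortest-path tree in $O(D\log^2 n+\log^3 n)$ rounds. Its random choices are confined to one step, the computation of hypergraph bipartite decompositions (HBD). We ask what both problems cost when the nodes have unique $O(\log n)$-bit IDs and know a bound $n$ on the network size, but have no random bits. We determine both round complexities up to a factor of $n^{o(1)}$.

A shortest-path tree can be constructed deterministically in $O(D)+n^{1/2+o(1)}$ rounds, and $\Omega(\sqrt n)$ rounds are necessary already at diameter $4$. For HBD, time can be traded against colors. With $m<n/2$ hyperedges and a palette of size $k\ge c\log^2 n$, for a suitable constant $c$, we show that $(\sqrt m+m/k)\,n^{o(1)}$ rounds suffice and $\Omega(\sqrt m+m/k)$ rounds are necessary.

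## 1 Introduction

In the *beeping model* [CK10], a node either beeps or listens in each round, and a listener learns only whether at least one of its neighbors beeped. Dufoulon, Emek, and Gelles [DEG23] initiated the study of shortest paths in this model. Given a *source* $s$ and a set $Y$ of *destinations*, they consider two tasks: marking a shortest path from $s$ to one destination, and marking a tree that is the union of shortest paths from $s$ to all destinations. On networks of diameter $D$, their algorithms take $O(D\log\log n+\log^3 n)$ and $O(D\log^2 n+\log^3 n)$ rounds, respectively, with high probability.

Both algorithms rest on *hypergraph bipartite decomposition (HBD)*. Here one must choose vertex sets $U_1,\dots,U_k$ and give each hyperedge $e$ a color $c$ with $|e\cap U_c|=1$. The vertices are the nodes of one BFS layer, and the hyperedges are the nodes of an adjacent layer. A color then serves as a short name for a unique neighbor. Random sampling finds a decomposition with $k=O(\log^2 n)$ in $O(\log^3 n)$ rounds, and the rest of the construction is deterministic.

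This raises the question studied here: *can unique IDs take the place of the random bits?* For a single path they can. The path is grown one hop at a time, and the candidates for each hop compete bit by bit on their IDs, which takes $O(D\log n)$ rounds in total. In a tree, many such competitions overlap and jam each other. One can always collect all IDs and let the nodes take turns, in $O(n\log n)$ rounds. To our knowledge, neither a bound sublinear in $n$ nor a separation from randomized algorithms was known for dense networks of constant diameter.

We show that the answer lies at $\sqrt n$. In all our results, the nodes have unique $O(\log n)$-bit IDs, they know a bound $n$ on their number, and local computation is free.

**Theorem 1 (tree, simplified).** *There is a deterministic algorithm that constructs a shortest-path tree from $s$ to $Y$ in $O(D)+n^{1/2+o(1)}$ rounds.*

**Theorem 2 (lower bound, simplified).** *Every deterministic algorithm for this task takes $\Omega(\sqrt n)$ rounds on some network of diameter at most $4$.*

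A path shows that $\Omega(D)$ rounds are also needed, so the two theorems match up to an $n^{o(1)}$ factor on the $\sqrt n$ term. At constant diameter they give an exponential gap between deterministic and randomized algorithms. For $D\ge n^{1/2+\varepsilon}$ with fixed $\varepsilon>0$, Theorem 1 gives $O(D)$ rounds, which improves on the randomized bound of [DEG23].

Behind Theorem 1 is a nearly tight trade-off for HBD itself.

**Theorem 3 (HBD, simplified).** *There is a constant $c$ such that the following holds for $2\le m<n/2$ and $k\ge c\log^2 n$. On hypergraphs with at most $m$ hyperedges, where $m$ is known to the nodes, an HBD solution with $k$ colors can be computed deterministically in $(\sqrt m+m/k)\,n^{o(1)}$ rounds. Moreover, $\Omega(\sqrt m+m/k)$ rounds are necessary, and this lower bound holds for every $k\ge1$.*

Thus the polylogarithmic palettes of [DEG23] require $n/\operatorname{polylog} n$ rounds without randomness. No palette brings the time below $\Omega(\sqrt n)$: that many rounds are needed just for every node to learn the ID of one neighbor closer to the source. The $n^{o(1)}$ factors above are $2^{O(\sqrt{\log n\log\log n})}$. We do not know whether they can be made polylogarithmic.

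### 1.1 Our Techniques

**Masking a node.** The lower bounds use a network with two layers below the source. Round by round, an adversary fixes the neighborhoods of a few nodes in the second layer, so that their beeps cover almost everything any other node of that layer could reach. One remaining node can then be attached almost anywhere without the first layer noticing. We attach it where the first layer's output is of no use to it.

**A deterministic HBD procedure.** Split the vertices into $q$ parts by ID. Each part, together with the hyperedges confined to it, is a subproblem, and these subproblems do not interfere. If one of them finishes, its part can be discarded. If none finishes, all $q$ of them have made progress using the same rounds and colors. A similar dichotomy underlies the $O(\sqrt n)$-round matroid basis algorithm of Karp, Upfal, and Wigderson [KUW88].

With beeps, two obstacles arise. No node knows that an entire part has finished, and polling all parts is affordable only for small $q$. We therefore take $q=n^{o(1)}$ and recurse. Also, a subproblem may have a large diameter, which makes polling slow. We show that a simple local step either colors many hyperedges or leaves the uncolored ones in regions of small diameter.

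The recursion ends with a small set of vertices that meets all uncolored hyperedges. At that point the hyperedges can be split into a bounded number of induced matchings and a remainder that is easy to color. The matchings let the network add up numbers held by the hyperedges, which is what the method of conditional expectations requires.

**From decompositions to trees.** We give a layer of $w$ nodes a palette of size roughly $w/\sqrt n+\log^2 n$. All layers can afford this simultaneously in $n^{1/2+o(1)}$ rounds, and the palettes of any $\sqrt n$ layers have total size $O(\sqrt n\log^2 n)$. Longer distances are covered by a skeleton of $O(\sqrt n)$ nodes, in the spirit of Kutten and Peleg [KP98].

### 1.2 Additional Related Work

Several global tasks have fast deterministic beeping algorithms. These include leader election [DBB18] and multi-broadcast [CD19, BBDD19], both of which rely on beep waves [GH13]. Deterministic algorithms for local tasks have running times polynomial in the maximum degree $\Delta$ [BBDK18]. In particular, Garncarek, Kowalski, Kutten, and Mosteiro [GKKM25] simulate a CONGEST round in $\Delta^2\operatorname{polylog} n$ rounds. The lower bounds for such simulations [Dav23, GKKM25] count the bits that must be delivered and apply to randomized algorithms too, so they cannot yield Theorem 2.

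Selective families [CMS01] give an oblivious HBD solution with $O(\Delta\log n)$ colors. Families tailored to a known hypergraph were constructed centrally by Clementi et al. [CCMPS01], using conditional expectations. Our last coloring step implements that idea with pairwise independence, following Luby [Lub93].

In radio networks, exponential gaps between deterministic and randomized broadcast were studied in [BGI92, KP04]. The repeated removal of an isolated element in the proof of Theorem 14 comes from that line of work. Broadcast is easy with beeps, however, so those lower bounds do not transfer.

## 2 Preliminaries

**Notations.** The network is a connected graph $G$ with at most $n$ nodes and diameter $D$. Layer $\mathcal L_i$ consists of the nodes at distance $i$ from $s$. Logarithms are binary, and $n$ is assumed to be sufficiently large. We write $\Lambda$ for a factor $2^{O(\sqrt{\log n\log\log n})}$ whose hidden constant may change between occurrences. In particular, $\Lambda$ absorbs polylogarithmic factors.

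**Model and Setting.** Rounds are synchronous. The nodes have distinct IDs of $L=\Theta(\log n)$ bits, where $2^L\ge n$, and they know $n$ and $L$. Each node knows whether it is the source or a destination, and it knows nothing about its neighbors. As in [DEG23], nodes are initially asleep. Destinations may wake up spontaneously, and any node wakes up on hearing a beep. Time is counted from the first wake-up. Each of our subroutines starts simultaneously at its participants and has a fixed duration determined by its parameters.

**Instances and Colorings.** An *instance* is a pair $H=(V_H,E_H)$ of disjoint sets of nodes, called *vertices* and *hyperedges*. We identify a hyperedge with its set of neighbors in $V_H$, which must be nonempty. The *incidence graph* consists of the edges between $V_H$ and $E_H$. If vertices beep only in odd rounds and hyperedges only in even rounds, all other edges can be ignored. Procedures on $H$ therefore run in the incidence graph, while nodes outside $H$ stay silent.

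A *partial coloring* consists of *classes* $U_1,\dots,U_k\subseteq V_H$ and colors $c(e)$ for some of the hyperedges, such that $|e\cap U_{c(e)}|=1$. Each vertex knows the classes containing it, and each hyperedge knows its color, if it has one. When all hyperedges are colored, this is an *HBD solution* with $k$ colors. A partial coloring of a subinstance is also a partial coloring of $H$.

Instances are *separated* if they are node-disjoint and no hyperedge of one is adjacent to a vertex of another. Separated instances can run a procedure concurrently and can use the same colors.

**Basic Primitives.** Suppose that every vertex of a set $U$ beeps its ID followed by the complement of its ID. A hyperedge $e$ hears exactly $L$ beeps if and only if $|e\cap U|=1$. We call this the *isolation test*.

A *wave* of radius $r$ is a beep that is relayed for $r$ rounds. It tells each node its distance from the set of initiators, if that distance is at most $r$. The next lemma is the ruling set construction of [AGLP89].

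**Lemma 4 (tournament of radius $r$).** *Given a set of candidate nodes, one can select winners among them in $O(rL)$ rounds, such that any two winners are at distance more than $r$ and every candidate is within distance $rL$ of a winner.*

*Proof.* For each bit position in turn, the remaining candidates with bit $1$ send a wave of radius $r$. Remaining candidates with bit $0$ that receive it drop out. Two candidates within distance $r$ differ in some bit, so they cannot both win. A candidate that drops out is within distance $r$ of one that outlasts the current position. ∎

A connected graph is *$\rho$-rooted* if it has a designated root and every node knows its distance from the root, which is at most $\rho$.

**Lemma 5 (rooting).** *In $O(\rho L)$ rounds, each component of a graph either becomes $\rho$-rooted or gives up, and all its nodes know which happened. Components of diameter at most $\rho$ do not give up.*

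*Proof.* All nodes hold a tournament of radius $2\rho+1$, and the winners send a wave of radius $\rho$. The nodes that it misses give up and send a wave of radius $2\rho+1$, whose recipients also give up.

If a component lies within distance $\rho$ of a winner, then this winner is unique and nobody gives up. Otherwise, each winner $x$ of the component has a node at distance exactly $\rho+1$. The first wave misses that node, since the other winners are at distance at least $2\rho+2$ from $x$. The second wave then reaches every node within distance $\rho$ of $x$. Hence the whole component gives up. ∎

The last primitive is a form of multi-broadcast [CD19, BBDD19], based on two-stage group testing [DGV05].

**Lemma 6 (gossip with threshold $K$).** *Suppose that some nodes of a $\rho$-rooted graph hold $O(L)$-bit strings, and let $S$ be the set of these strings. In $O(\rho+KL)$ rounds, all nodes learn $S$ if $|S|\le K$, and otherwise all learn that $|S|>K$.*

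*Proof.* The bitwise OR of $w$-bit vectors held by the nodes can be collected at the root and broadcast in $O(\rho+w)$ rounds [CD19, Theorem 1 and Lemma 6].

Assign to every possible string $x$ a set $\phi(x)\subseteq[w]$ that contains each index independently with probability $1/(K+1)$. Let $S,S'$ be disjoint sets of strings with $|S|\le K=|S'|$. A given index is covered by $S'$ and not by $S$ with probability at least $1/(2e)$. There are $2^{O(KL)}$ such pairs. So for some $w=O(KL)$, there is a map $\phi$ under which every pair has such an index. All nodes use the lexicographically first such map, found by exhaustive search.

One OR computation reveals $S^+=\{x:\phi(x)\subseteq\bigcup_{y\in S}\phi(y)\}$, which contains $S$. If $|S|\le K$, then $|S^+|<2K$. Thus $|S^+|\ge2K$ implies $|S|>K$. When $|S^+|<2K$, a second OR computation, with one bit per member of $S^+$, determines $S$. ∎

## 3 Problem Statement and Algorithm Overview

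In the *shortest-path tree* task of [DEG23], each node outputs one bit. The nodes that output $1$ must be the nodes of a tree that is the union of shortest paths from $s$, one to each destination. In particular, every node of the tree other than a destination has a child.

Our algorithm has the same three phases as that of [DEG23]. The second and third are implemented differently.

**The Wake-Up Phase.** We use this phase as it stands, since it is deterministic. By [DEG23, Theorem 5], after $O(D)$ rounds all nodes are awake, have synchronized clocks, and know their layer and the eccentricity $d_{\max}$ of $s$. Thus $G$ is $d_{\max}$-rooted at $s$. We keep all nodes switched on afterwards. (The phase also lets $s$ announce a set of target layers. To support this, destinations outside those layers simply stop acting as destinations.)

**The Preprocessing Phase.** The main tool is the following procedure, established in Sections 4.1 and 4.2. It assumes nothing about the diameter or connectivity of the instance.

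**Theorem 7.** *Given $m\le n$ and $2\le\kappa\le n$, a deterministic procedure computes an HBD solution with $2\kappa+O(L^2)$ colors for any instance with at most $m$ hyperedges, in $(\kappa+m/\kappa)\Lambda$ rounds.*

Taking $\kappa=\min\{\lfloor k/4\rfloor,\lceil\sqrt m\rceil\}$ gives the upper bound of Theorem 3.

We use the procedure to set up communication along a BFS tree $\mathcal T$ rooted at $s$. In an *upward flood*, some nodes start out active, each active node signals its parent in $\mathcal T$, and a node that receives a signal becomes active. In a *downward flood*, active nodes signal their children instead. Put $\ell=\lceil\sqrt n\rceil$. Section 4.3 proves the following.

**Theorem 8.** *The preprocessing phase takes $\sqrt n\,\Lambda$ rounds and defines a BFS tree $\mathcal T$. Afterwards the nodes can carry out upward and downward floods, with signals traveling only along edges of $\mathcal T$ in the intended direction. A flood crosses any vertical path of at most $2\ell$ edges within a known time $\tau=O(\sqrt n\log^3 n)$.*

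**The Tree Construction Phase.** This phase identifies the ancestors of the destinations in $\mathcal T$. It is described in Section 5 and yields the exact form of Theorem 1.

**Theorem 9.** *A deterministic algorithm solves the shortest-path tree task in $O(D)+\sqrt n\,\Lambda$ rounds.*

## 4 Preprocessing Phase

### 4.1 Reducing the Number of Vertices

Fix integers $q\ge2$ and $b\ge1$, and put $K_h=bq^h$. We construct procedures $\mathrm{Reduce}_h$, for $h\ge0$, with the following guarantee.

**Lemma 10.** *On any instance, $\mathrm{Reduce}_h$ computes a partial coloring with at most $2(4qL)^h$ colors, and a vertex set $X$ that meets every uncolored hyperedge. The number $\mu$ of colored hyperedges satisfies*
$$\mu\ \ge\ q^h\min\{|X|,K_h\}.\tag{1}$$
*The procedure takes $O\big(q^2L^2b\,(4qL)^h\big)$ rounds.*

The basic operation is a *peeling step*, which uses one new color and $O(L)$ rounds. The vertices that lie in some uncolored hyperedge hold a tournament of radius $2$, and the winners form the new class. No hyperedge contains two winners, so every uncolored hyperedge that contains a winner can take the color. Put $\lambda=2L+2$. By Lemma 4, every hyperedge that is uncolored before the step is within distance $\lambda$ of a hyperedge colored during the step.

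> **Algorithm 1: $\mathrm{Reduce}_h(H)$**
>
> 1. Perform $q^h$ peeling steps. Call the hyperedges that remain uncolored *survivors*.
> 2. Let $G'$ be the subgraph of the incidence graph induced by the nodes within distance $2\lambda$ of a survivor. Apply Lemma 5 to $G'$ with $\rho=(8\lambda+1)K_h$.
> 3. A component of $G'$ that gives up puts all its vertices in $X$. A rooted component runs the base routine if $h=0$, and the recursive routine otherwise.

Each survivor lies in one component together with all its vertices. Different components are separated, so we describe the routines for a single component. All of its nodes take part in gossip. Each step of the fixed schedule has its own block of colors.

**The base routine.** Start with $X$ equal to the set of all vertices of the component. A survivor is *private* to a bit string $\sigma$ if all its vertices in $X$ have IDs beginning with $\sigma$.

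The routine runs in phases $i=1,\dots,L$. Before phase $i$, the nodes know the $(i-1)$-bit prefixes that occur in $X$, and there are at most $b$ of them. They go through the at most $2b$ one-bit extensions $\sigma$ of these prefixes, one at a time. For each $\sigma$, the vertices of $X$ with prefix $\sigma$ that lie in no survivor private to $\sigma$ leave $X$. This takes $O(1)$ rounds: the vertices of $X$ with other prefixes beep, and the survivors that heard nothing reply.

The phase ends by gossiping, with threshold $2b$, the $i$-bit prefixes that still occur in $X$. The phases stop once there are at least $b$ such prefixes, or when $i=L$.

Finally, for each prefix $\sigma$ that occurs, consider the instance formed by the vertices of $X$ with prefix $\sigma$ and the survivors private to $\sigma$. These instances are separated. They all perform one peeling step, with a common color.

**The recursive routine.** All nodes of the component maintain a set $I$ of IDs. Initially $I=\{0,1\}^L$ and $X=\emptyset$. A survivor is *pending* if it is uncolored and disjoint from $X$. The invariant is that every pending survivor has a vertex whose ID is in $I$.

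> **Algorithm 2: the recursive routine**
>
> Repeat the following $3qL$ times, stopping early if $|I|<q$.
>
> 1. Split $I$ canonically into $I_1,\dots,I_q$, with sizes differing by at most one. Let $V_j$ be the set of vertices with IDs in $I_j$. Let $E_j$ be the set of pending survivors that meet $V_j$ and no other $V_{j'}$. These sets are identified in $O(q)$ rounds.
> 2. Run $\mathrm{Reduce}_{h-1}$ concurrently on the separated instances $(V_j,E_j)$, obtaining sets $X_1,\dots,X_q$.
> 3. For each $j$ in turn, learn $x_j=\min\{|X_j|,K_{h-1}\}$ by gossiping the IDs in $X_j$ with threshold $K_{h-1}$.
> 4. Let $j$ be the first index minimizing $x_j$. If $x_j<K_{h-1}$, add $X_j$ to $X$ and remove $I_j$ from $I$ (a *success*). Otherwise leave $X$ and $I$ unchanged (a *stall*).
>
> If $|I|<q$ at the end, give each vertex with ID in $I$ a class of its own, and color each pending survivor by one of its vertices in these classes. Otherwise put all vertices of the component in $X$.

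*Proof of Lemma 10.* We use induction on $h$.

*The set $X$ meets every uncolored hyperedge.* This is clear for components that give up. In the base routine, consider the processing of $\sigma$. A survivor private to $\sigma$ loses no vertex, and any other survivor has a vertex of $X$ with a different prefix. So $X$ continues to meet every survivor.

In the recursive routine, removing $I_j$ could violate the invariant only for members of $E_j$. By induction, each of these is colored or meets $X_j$, so it is no longer pending. The invariant therefore holds throughout, and the final step leaves no pending survivor.

*Inequality (1): reduction to rooted components.* Let $M$ be a maximal set of survivors at pairwise distance more than $2\lambda$ in the incidence graph. The balls of radius $\lambda$ around them are disjoint, and each contains a hyperedge colored in each of the $q^h$ peeling steps. If $|M|\ge K_h$, then $\mu\ge q^hK_h$, and (1) holds whatever $X$ is.

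Suppose that $|M|<K_h$. Every node of $G'$ is within distance $2\lambda$ of a survivor, which is within distance $2\lambda$ of $M$. The corresponding paths lie in $G'$, so every node of $G'$ is within distance $4\lambda$ of $M$ in $G'$. At most $8\lambda+1$ nodes of a shortest path can be that close to any one member of $M$. Hence every component has diameter less than $\rho$, and none gives up. Since $x\mapsto\min\{x,K_h\}$ is subadditive, it suffices to prove (1) for each component, counting only the hyperedges colored by its routine.

*Inequality (1): the base routine.* Let $g$ be the number of prefixes that occur in $X$ when the phases stop. Either $g\ge b$, or the prefixes are full IDs and $g=|X|$. Each of these prefixes had a private survivor when it was processed, since otherwise all its vertices would have left $X$. That survivor remains private as $X$ shrinks. The final peeling step thus colors at least one hyperedge per prefix, and $g\ge\min\{|X|,K_0\}$.

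*Inequality (1): the recursive routine.* Let $x=\min_jx_j$ in some iteration. By induction, each of the $q$ recursive calls colors at least $q^{h-1}x$ previously uncolored hyperedges. The iteration therefore colors at least $q^hx$ of them. A success adds $x$ vertices to $X$, so if the loop ends with $|I|<q$, then $\mu\ge q^h|X|$.

Suppose instead that $|I|\ge q$ throughout. Each success removes at least $\lfloor|I|/q\rfloor\ge|I|/(2q)$ IDs. Since $2^L(1-1/(2q))^{2qL}<1$, there are fewer than $2qL$ successes, and hence at least $q$ stalls. Each stall colors at least $q^hK_{h-1}$ hyperedges, so $\mu\ge q^hK_h$.

*Colors and time.* The number of colors satisfies $C_0=2$ and $C_h\le q^h+3qL\,C_{h-1}+q$. This gives $C_h\le2(4qL)^h$.

Steps 1 and 2 of Algorithm 1 take $O(K_hL^2)$ rounds, and each gossip takes $O(K_hL)$ rounds. The running time therefore satisfies $T_0=O(bL^2)$ and
$$T_h\le3qL\,T_{h-1}+O(q^2L^2\,bq^h).$$
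Unrolling the recurrence gives the stated bound. ∎

### 4.2 Coloring an Instance with Few Vertices

**Lemma 11.** *Given $K$, $m\le n$, and $\kappa\ge1$, an HBD solution with $\kappa+O(L^2)$ colors can be computed deterministically in $O((K+m/\kappa)L^4)$ rounds, for any instance with at most $K$ vertices and at most $m$ hyperedges.*

*Proof.* Every component of the incidence graph has diameter at most $2K$. We root the components by Lemma 5 and treat each separately. The vertices gossip their IDs and then beep one at a time, so every hyperedge learns its vertex set.

*Forming induced matchings.* Initially, $R$ is the set of all vertices and every hyperedge is *waiting*. We maintain that each waiting hyperedge meets $R$. For $t=1,\dots,K+\lceil m/\kappa\rceil$, do the following in $O(L)$ rounds.

1. A waiting hyperedge is *tight* if it has exactly one vertex in $R$, which it checks by the isolation test. A vertex of $R$ is *busy* if it lies in a tight hyperedge, and *idle* otherwise.
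2. The idle vertices hold a tournament of radius $2$ in the incidence graph, and the winners leave $R$. A tight hyperedge loses no vertex and any other hyperedge loses at most one, so the invariant is preserved.
3. The busy vertices and tight hyperedges form a subinstance whose incidence graph is a disjoint union of stars. In this subinstance, a tournament of radius $2$ among the hyperedges selects exactly one per star. The selected hyperedge stops waiting. Its *slot* is $t$, and its *owner* is the center of its star.

At most $K$ iterations remove a vertex from $R$. In every other iteration all vertices of $R$ are busy, so $|R|$ hyperedges receive a slot. Hence $|R|\le\kappa$ at the end, as otherwise more than $m$ hyperedges would have received slots. We gossip the IDs in $R$ and give each of these vertices its own class. This colors all hyperedges that are still waiting.

*Computing sums.* Suppose that every hyperedge with a slot holds an $O(L)$-bit number. For each $t$ in turn, the hyperedges with slot $t$ beep their numbers in binary. Each of them has exactly one vertex that was in $R$ at the start of iteration $t$, namely its owner. So an owner in slot $t$ hears its own hyperedge and no other. The vertices add up what they received and gossip the results together with their IDs. All nodes thus learn the total in $O((K+m/\kappa)L)$ rounds.

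*Conditional expectations.* For $0\le i\le L$, consider the hyperedges with a slot that satisfy $2^{i-1}<|e|\le2^i$. View IDs as distinct elements of $\mathbb F_{2^{L+1}}$. For a seed $(\alpha,\beta)\in\mathbb F_{2^{L+1}}^2$, let $U$ consist of the vertices $u$ for which $\alpha u+\beta$ begins with $i+1$ zero bits. Under a uniform seed, vertices join $U$ pairwise independently with probability $p=2^{-i-1}$. Since $1/4<|e|p\le1/2$,
$$\Pr\big[|e\cap U|=1\big]\ \ge\ |e|p-|e|(|e|-1)p^2\ \ge\ \tfrac18 .$$

Fix the $2L+2$ bits of the seed one at a time. For each value of the next bit, every uncolored hyperedge in the size range counts the completions of the seed under which $|e\cap U|=1$. The nodes sum these counts and take the value with the larger sum. The resulting class colors at least $1/8$ of these hyperedges.

After $6L$ such classes, no hyperedge in the size range is uncolored, because $(7/8)^{6L}2^L<1$. Over all $i$, we use $O(L^2)$ colors and compute $O(L^3)$ sums. ∎

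*Proof of Theorem 7.* Put $q=2^{\lceil\sqrt{L\log L}\rceil}$, and let $h\ge0$ be the largest integer with $2(4qL)^h\le\kappa$. Since $q^h\le\kappa\le2^L$, we have $h\le\sqrt{L/\log L}$. Hence both $q$ and $(4L)^{h+1}$ are at most $\Lambda$, and the maximality of $h$ gives $q^h\ge\kappa/\Lambda$.

Put $b=\lfloor m/q^{2h}\rfloor+1$. Then
$$K_h\le q^h+m/q^h\le(\kappa+m/\kappa)\Lambda .$$
So $\mathrm{Reduce}_h$ takes $(\kappa+m/\kappa)\Lambda$ rounds and uses at most $\kappa$ colors. Moreover, $q^hK_h>m\ge\mu$, so (1) forces $|X|<K_h$. Now apply Lemma 11, with $K=K_h$ and new colors, to the instance formed by $X$ and the uncolored hyperedges. ∎

### 4.3 From Decompositions to Floods

*Proof of Theorem 8.* Consider the instances $(\mathcal L_{i-1},\mathcal L_i)$ for $i\ge1$. Those with the same value of $i\bmod3$ are separated, so a procedure can be applied to all of them in three batches.

The layer sizes are unknown, so we try several estimates. Let $\eta=\lceil\log\ell\rceil$. For $j=1,\dots,\eta$, *run $j$* applies Theorem 7 to all these instances, with $\kappa=2^j$ and $m=\min\{n,2^j\ell\}$. It takes $\sqrt n\,\Lambda$ rounds and has a palette of size $k_j=O(2^j+L^2)$.

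An instance with too many hyperedges keeps to the same schedule and palette, although its output may be invalid. We therefore follow each run by an isolation test for each of its classes, which takes $O(k_jL)$ further rounds.

A node $v\in\mathcal L_i$, $i\ge1$, chooses the first run $j(v)$ in which some class contains exactly one of its neighbors in $\mathcal L_{i-1}$. It fixes such a color $c(v)$, and that neighbor is its parent in $\mathcal T$. Run $j$ is valid for $\mathcal L_i$ whenever $2^j\ell\ge|\mathcal L_i|$, which holds for $j=\eta$. Thus $j(v)$ exists, and
$$k_{j(v)}=O\big(|\mathcal L_i|/\ell+L^2\big).\tag{2}$$

For floods, give each round a label $(a,j,c)$ with $a\in\{0,1,2\}$, $j\in[\eta]$ and $c\in[k_j]$. The rounds cycle through the pairs $(a,j)$, and the rounds of each pair cycle through its $k_j$ colors. So label $(a,j,c)$ recurs every $3\eta k_j$ rounds.

The *lower nodes* of label $(a,j,c)$ are the nodes $v\ne s$ in layers congruent to $a$ modulo $3$ with $(j(v),c(v))=(j,c)$. Its *upper nodes* are the nodes in layers congruent to $a-1$ that belong to class $c$ of run $j$. A lower node and an upper node are adjacent if and only if the upper node is the parent of the lower one.

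In an upward flood, the active lower nodes of the current label beep and its upper nodes listen. In a downward flood the roles are exchanged. A signal therefore crosses the edge between $v$ and its parent within $3\eta k_{j(v)}$ rounds. A vertical path meets each layer at most once. By (2), crossing $2\ell$ edges takes $O(\eta(n/\ell+\ell L^2))=O(\sqrt n\log^3 n)$ rounds. ∎

## 5 Shortest-path Tree Construction

We regard each node as its own ancestor. The ancestors of the destinations in $\mathcal T$ form a valid output, so it remains to identify them. A single flood would do so, but it would lose a polylogarithmic factor on $D$.

A *border node* is a node whose layer index is divisible by $\ell$. A *portal* is a border node that has a descendant $\ell$ layers below it. In a *confined* flood, border nodes may start out active, but they only record the signals they receive and are not activated by them. Every flood below runs for $\tau$ rounds.

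> **Algorithm 3: the tree construction phase**
>
> 1. Run a confined upward flood from all border nodes. The border nodes that receive a signal are exactly the portals.
> 2. For $i=1,\dots,L$, run a confined downward flood from the border nodes whose $i$-th ID bit is $1$. Each border node other than $s$ learns the ID of its ancestor $\ell$ layers above.
> 3. Run an upward flood from $Y$, and *mark* the nodes that are active at its end.
> 4. Gossip in $G$ with threshold $\ell$. Each portal contributes its ID, the ID learned in step 2 (if any), and whether it is marked. Every portal that is an ancestor of a marked portal marks itself.
> 5. Run an upward flood from the marked nodes. The active nodes output $1$, and all others output $0$.

**Lemma 12.** *Algorithm 3 takes $O(D+\sqrt n\log^4 n)$ rounds, and the nodes that output $1$ are exactly the ancestors of the destinations.*

*Proof.* For each portal in layer $i$, choose a descending path from it with one node in each of the layers $i,\dots,i+\ell-1$. These paths are disjoint, so there are at most $n/\ell\le\ell$ portals, and the gossip in step 4 succeeds. The ancestor $\ell$ layers above a portal is again a portal. The gossiped strings therefore determine the ancestor relation among portals.

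In steps 3 to 5, only ancestors of destinations become marked or active. Conversely, let $w$ be an ancestor of $y\in Y$. If their distance in $\mathcal T$ is at most $2\ell$, then step 3 marks $w$.

Otherwise, the path from $w$ to $y$ contains a border node $v$ whose distance from $y$ lies in $[\ell,2\ell)$. This node is a portal, and step 3 marks it. The first border node on the path is then a portal and an ancestor of $v$, so it is marked after step 4. It lies fewer than $\ell$ layers below $w$, and step 5 activates $w$.

The algorithm uses $O(L)$ floods and a single gossip, which takes $O(D+\ell L)$ rounds. ∎

Theorem 9 follows from the wake-up phase, Theorem 8 and Lemma 12.

## 6 Lower Bounds

Fix a source $s$, a set $A$ of $a$ nodes adjacent to $s$, and a set $Y$ of $m$ further nodes, together with all their IDs. Each $y\in Y$ is adjacent to a nonempty set $S_y\subseteq A$, and there are no other edges. Every such network has diameter at most $4$, and the algorithm may know everything except the sets $S_y$.

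All nodes of $Y$ are awake in round $1$. The other nodes may also start awake, or they may be asleep, in which case they count as listeners. We even let every node, including one that beeps, receive in each round the bit indicating whether some neighbor beeped. In a deterministic algorithm, the actions and output of a given node are functions of the bits it has received.

**Lemma 13 (masking).** *Consider a deterministic $T$-round algorithm and an integer $\theta\ge1$ with $(\theta-1)T<a$ and $aT<\theta m$. There are a node $y^*\in Y$, nonempty sets $S_y$ for all $y\ne y^*$, and a family $\mathcal M$ of subsets of $A$ with the following properties.*

1. *The nodes of $A$ beep in the same rounds and give the same outputs for all nonempty choices $S_{y^*}\in\mathcal M$.*
2. *Every $S\subseteq A$ contains a member of $\mathcal M$ of size at least $|S|-(\theta-1)T$.*

*Proof.* We construct sets $P_r,Q_r\subseteq A$ for $r=1,\dots,T$. The set $P_r$ will consist of the nodes of $A$ that beep in round $r$, and $Q_r$ of those with a beeping neighbor in $Y$. Along the way we *commit* some nodes $y$ by fixing $S_y$.

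Say that a pair $(y,S)$ *beeps* in round $r$ if $y$ beeps after receiving the bits $[S\cap P_i\ne\emptyset]$ for $i<r$. The pair is *masked* in round $r$ if it does not beep in that round or $S\subseteq Q_r$.

The sets $P_i,Q_i$ with $i<r$ prescribe all bits received by $s$ and by the nodes of $A$ before round $r$. Hence they determine $P_r$. To define $Q_r$, start with the union of the sets $S_y$ over the committed nodes $y$ for which $(y,S_y)$ beeps in round $r$. Then repeat the following for as long as possible:

> Find an uncommitted node $y$ and a set $S$ such that $(y,S)$ is masked in all earlier rounds, beeps in round $r$, and satisfies $|S\setminus Q_r|\ge\theta$. Commit $S_y=S$, and add $S$ to $Q_r$.

Each round commits at most $a/\theta$ nodes. Since $aT/\theta<m$, some node $y^*$ is never committed. Every committed pair is masked in all $T$ rounds.

Let $y$ be any node that is never committed, and let $S\subseteq A$. If $(y,S)$ is not masked in all rounds, let $r$ be the first round in which it is not. The loop for round $r$ ended without committing $y$, so $|S\setminus Q_r|\le\theta-1$. Replace $S$ by $S\cap Q_r$ and repeat.

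A replacement may change the rounds in which the pair beeps. However, all later sets are contained in $Q_r$, so round $r$ is never used again. After at most $T$ replacements we obtain a subset that is masked in all rounds, having lost at most $(\theta-1)T$ elements.

Let $\mathcal M$ consist of the sets $S$ for which $(y^*,S)$ is masked in all rounds. We have just proved property 2. Starting the same process from $S=A$ gives every other uncommitted node $y$ a nonempty set $S_y$ that is masked in all rounds.

For property 1, choose a nonempty $S_{y^*}\in\mathcal M$, and suppose that $s$ and $A$ received the prescribed bits before round $r$. Then the nodes of $A$ that beep in each round $i\le r$ form $P_i$. So each $y$ beeps in round $r$ exactly when $(y,S_y)$ does. The neighborhoods of the beeping nodes $y$ lie in $Q_r$ by masking, and the committed ones among them cover $Q_r$ by construction. The prescribed bits are therefore received in round $r$ as well, and property 1 follows by induction. ∎

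We first deduce the lower bound of Theorem 3.

**Theorem 14.** *Let $2\le m<n/2$. Suppose that a deterministic $T$-round procedure computes an HBD solution with $k$ colors for all instances with at most $m$ vertices and at most $m$ hyperedges. Then*
$$T\cdot\min\{k+1,\ T+2\}\ \ge\ m .$$
*This holds even if the procedure is helped by a node adjacent to all vertices.*

*Proof.* Put $a=\min\{k+1,T+2\}$, and suppose that $aT<m$. Then $a\le m$. Apply Lemma 13 to the instance $(A,Y)$ with $\theta=1$. Every subset of $A$ belongs to $\mathcal M$, so the classes $U_1,\dots,U_k$ do not depend on $S_{y^*}$.

Let $S^1=A$. Given a nonempty set $S^i$, let $c_i$ be the color that $y^*$ outputs when $S_{y^*}=S^i$. Obtain $S^{i+1}$ by deleting the unique element of $S^i\cap U_{c_i}$. This yields $a$ nonempty sets. The sets after $S^i$ are disjoint from $U_{c_i}$, so the colors $c_1,\dots,c_a$ are distinct, and $a\le k$.

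Since the colors are distinct, $y^*$ receives $a$ distinct $T$-bit strings in these executions. Shrinking its neighborhood can only turn received ones into zeros, so $a\le T+1$. These two bounds contradict the definition of $a$. ∎

Learning the ID of one neighbor in $A$ is the special case in which each vertex forms its own class. It therefore also requires $\Omega(\sqrt m)$ rounds.

The tree task reveals less, since each node outputs only one bit. Here we use a larger $\theta$ to obtain the exact form of Theorem 2.

**Theorem 15.** *Let $n\ge10$ and $m=\lfloor(n-1)/3\rfloor$. Every deterministic algorithm for the shortest-path tree task takes at least $\sqrt{m/2}$ rounds on some network with at most $n$ nodes and diameter at most $4$.*

*Proof.* Suppose that $T$ rounds suffice, where $T\ge1$ and $2T^2<m$. Take $a=2m$, make every node of $Y$ a destination, and put $\theta=\lceil m/T\rceil$. Then $(\theta-1)T<m$ and $aT/\theta\le2T^2<m$, so Lemma 13 applies. By property 2, the family $\mathcal M$ has a nonempty member.

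Let $Z$ be the set of nodes of $A$ that output $1$. By property 1, it is the same for all nonempty $S_{y^*}\in\mathcal M$. In a valid tree each node of $Z$ has a child in $Y$, so $|Z|\le m$.

Thus $|A\setminus Z|\ge m>(\theta-1)T$, and property 2 gives a nonempty member $S$ of $\mathcal M$ inside $A\setminus Z$. In the network with $S_{y^*}=S$, no neighbor of the destination $y^*$ outputs $1$. The output is therefore invalid, a contradiction. ∎
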